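# A short proof of a Gaussian-mixture PAC-Bayes bound for balanced neural nets

Claude

*Autonomous unpublished manuscript*

## Introduction

Following Neyshabur et al. (2017), the poster of Mukherjee, Rastogi, Roy and Yang (henceforth MRRY) bounds the risk of a stochastic neural net by a soft minimum of the distances from trained weights to a cluster of initial weights. This note gives a short proof of that bound, their Theorem 2, with the same constants and confidence level.

The idea is to take as posterior the prior itself, conditioned on a spectral-norm ball around a trained net. By the symmetry of the ball, the complexity term of MRRY directly bounds its prior mass from below. No KL divergence, PAC-Bayes theorem or matrix concentration inequality is invoked. The only tail bounds used are Markov's, Hoeffding's and the one for a scalar Gaussian.

The printed statement needs two corrections. The "niceness" hypothesis must hold at scale $\gamma/8$, the scale already present in the printed variance. Also, the nets of the trained cluster must have equal spectral norms across layers, as in the normalization of Neyshabur et al. The last section shows that the statement is false if either correction is omitted. We count the input and output layers in the maximum width, and we write out the grid, which the poster leaves unspecified.

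## Notation

The training set $S$ consists of $m\ge2$ i.i.d. examples $(\mathbf x,y)$, with $\mathbf x\in\mathbb R^n$, $\|\mathbf x\|\le B$ and $y\in\{1,\dots,k\}$, where $k\ge2$. The margin loss is
$$L_\gamma(f)=\mathbb P\Big[f(\mathbf x)_y\le\gamma+\max_{y'\ne y}f(\mathbf x)_{y'}\Big],$$
and $\hat L_\gamma$ is its empirical version on $S$.

A weight vector $\mathbf W=(W_1,\dots,W_d)$, with $d\ge2$, defines the net $f_{\mathbf W}(\mathbf x)=W_d\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1\mathbf x))$. Each $W_\ell$ has at most $h$ rows and columns, so $h\ge2$. We write $\|\mathbf W\|$ for the Euclidean norm, and
$$\|\mathbf W\|_{\rm op}=\max_\ell\|W_\ell\|_2,\qquad \beta(\mathbf W)=\Big(\prod_\ell\|W_\ell\|_2\Big)^{1/d}.$$
Call $\mathbf W$ *balanced* if its layers have equal spectral norms, in which case $\|\mathbf W\|_{\rm op}=\beta(\mathbf W)$. A net with nonzero layers can be balanced by rescaling them, without changing its function.

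Fix $\gamma>0$ and $0<\delta<1/314$. For $b>0$ put
$$\tau_b=\min\left\{\frac{b}{d\,e^{1/(d-1)}},\ \frac{\gamma/8}{e^2dB\,b^{d-1}}\right\},\qquad \sigma_b^2=\frac{\tau_b^2}{2h\log(2dh/\delta)},\qquad C_b=\{\mathbf U:\|\mathbf U\|_{\rm op}\le\tau_b\}.$$
Here $\sigma_b^2$ is exactly the variance used by MRRY.

## Output perturbation and Gaussian mass on a spectral-norm ball

**Theorem (1).** *Let $b>0$ and let $\mathbf V,\mathbf Z$ be weight vectors.*

*(a) If $\|\mathbf V\|_{\rm op}\le e^{1/(d-1)}b$, then $\|f_{\mathbf W}(\mathbf x)-f_{\mathbf V}(\mathbf x)\|<\gamma/8$ for all $\mathbf W\in\mathbf V+C_b$ and $\|\mathbf x\|\le B$.*

*(b) The Gaussian $\mathcal N(\mathbf Z,\sigma_b^2I)$ gives $\mathbf V+C_b$ mass at least $\frac12\exp\big(-\|\mathbf V-\mathbf Z\|^2/2\sigma_b^2\big)$.*

*Proof.* We drop the subscript $b$.

(a) Every layer of $\mathbf V$ and of $\mathbf W$ has norm at most $R=e^{1/(d-1)}b(1+1/d)$, and $R^{d-1}<e^2b^{d-1}$. Turn $\mathbf V$ into $\mathbf W$ one layer at a time. Since ReLU is 1-Lipschitz and fixes $0$, each of the $d$ steps moves the output by at most $BR^{d-1}\tau<\gamma/(8d)$.

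(b) Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$ and let $\mathbf z=\mathbf V-\mathbf Z$. Since $C=-C$, the mass in question is
$$\int_C\varphi(\mathbf z+\mathbf U)\,d\mathbf U=e^{-\|\mathbf z\|^2/2\sigma^2}\int_C\cosh\!\Big(\frac{\langle\mathbf z,\mathbf U\rangle}{\sigma^2}\Big)\varphi(\mathbf U)\,d\mathbf U\ \ge\ e^{-\|\mathbf z\|^2/2\sigma^2}\int_C\varphi .$$

It remains to show that $\int_C\varphi\ge\frac12$. In each dimension $p\le h$, fix a maximal set of unit vectors at mutual distances greater than $\frac12$. It has at most $5^h$ points, because the balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac54$. By maximality, every unit vector has inner product at least $\frac78$ with one of them.

Given a matrix $M\neq0$, choose such a point $v$ for its top right singular vector, and then such a point $u$ for the direction of $Mv$. This gives
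$$u^\top Mv\ge\tfrac78\|Mv\|\ge\big(\tfrac78\big)^2\|M\|_2\ge\|M\|_2/\sqrt2 .$$
So if $\mathbf U\notin C$, one of at most $d\,25^h$ fixed linear forms $u^\top U_\ell v$ exceeds $\tau/\sqrt2$. Under $\varphi$ each form is $\mathcal N(0,\sigma^2)$, and exceeds $t>0$ with probability at most $e^{-t^2/2\sigma^2}$. Since $2/\delta>25^2$ and $h\ge2$,
$$1-\int_C\varphi\ \le\ d\,25^h\,(2dh/\delta)^{-h/2}\ \le\ d\,(dh)^{-h/2}\ \le\ \tfrac12.\qquad\blacksquare$$

## "Nice" training sets

Following MRRY, $S$ is *$(\varepsilon,\eta)$-nice* for $\mathbf A,\mathbf A_1,\dots,\mathbf A_{k_1}$ if
$$\|f_{\mathbf A_i}(\mathbf x)-f_{\mathbf A}(\mathbf x)\|\le\varepsilon\|f_{\mathbf A}(\mathbf x)\|<\eta\qquad\text{for all } i\text{ and all }\mathbf x\in S.$$

## The grid of priors

For each $\lambda\in\Lambda=\{1,\dots,314\}$, weights $\mathbf B_{\lambda,1},\dots,\mathbf B_{\lambda,k_1}$ are chosen within angle $0.01\lambda$ of the initial weight $\mathbf B$. We use only that they are fixed before $S$ is drawn.

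Fix $d_{\min}>0$. A *beta-grid* is a fixed set $\mathcal B$ of at most $K_1$ positive numbers such that, for every $\beta\ge0$, the nearest grid point $b$ satisfies
$$\beta\le e^{1/(d-1)}b\qquad\text{or}\qquad d_{\min}\ge2(m-1)\sigma_b^2. \tag{G}$$
In words, the grid keeps up with $\beta$ until the risk bound becomes vacuous.

For example, take any $b_0>0$ and $b_t=b_0e^{t/(d-1)}$ for $0\le t\le T$, with $T$ large enough that $(m-1)\tau_{b_T}^2\le d_{\min}$. The first alternative holds for $\beta\le b_T$ and the second for $\beta>b_T$. Since $\tau_{b_T}=O(e^{-T})$, logarithmically many points suffice.

The priors are the mixtures
$$P_{\lambda,b}=\frac1{k_1}\sum_{j=1}^{k_1}\mathcal N(\mathbf B_{\lambda,j},\sigma_b^2I),\qquad\lambda\in\Lambda,\ b\in\mathcal B.$$
There are at most $K=314K_1$ of them.

## The risk bound and its proof

Let training on $S$, by any rule, take $\mathbf B$ to $\mathbf A$. Choose $\lambda^*\in\Lambda$ so that $0.01\lambda^*$ is nearest to the angle between $\mathbf A$ and $\mathbf B$, and let training take $\mathbf B_{\lambda^*,i}$ to $\mathbf A_i$. Write $\tilde\beta_i$ for the grid point nearest to $\beta(\mathbf A_i)$, and put $\tilde\sigma_i=\sigma_{\tilde\beta_i}$ and
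$$d_{i,*}=\min_j\|\mathbf A_i-\mathbf B_{\lambda^*,j}\|^2,\qquad D_i=-\log\Bigg(\frac1{k_1}\sum_{j=1}^{k_1}\exp\Big(-\frac{\|\mathbf A_i-\mathbf B_{\lambda^*,j}\|^2}{2\tilde\sigma_i^2}\Big)\Bigg).$$

**Theorem (2).** *Let $\mathcal B$ satisfy (G) and let $\delta\in(0,1/K)$. With probability at least $1-K\delta$ over $S$, the following holds. If the $\mathbf A_i$ are balanced and $S$ is $(\varepsilon,\gamma/8)$-nice for some $\varepsilon>0$, then there is a distribution $\tilde\mu_{\mathbf A}$ such that, for every $i$ with $d_{i,*}\ge d_{\min}$,*
$$\mathbb E_{\mathbf W\sim\tilde\mu_{\mathbf A}}[L_0(f_{\mathbf W})]\le\hat L_{\gamma/2}(f_{\mathbf A})+\sqrt{\frac{D_i+\log(3m/\delta)}{m-1}}. \tag{1}$$
*Moreover, every $\mathbf W$ in its support satisfies $\max_{\mathbf x\in S}\|f_{\mathbf W}(\mathbf x)-f_{\mathbf A}(\mathbf x)\|_\infty<\gamma/4$.*

*Proof.* **The good event.** Let $\Delta(\mathbf W)=\max\{0,L_0(f_{\mathbf W})-\hat L_0(f_{\mathbf W})\}$. For fixed $\mathbf W$, Hoeffding's inequality states that $\mathbb P_S[\Delta>t]\le e^{-2mt^2}$ for $t\ge0$. Hence $\mathbb E_S\,e^{m\Delta^2}\le1+\int_1^\infty s^{-2}ds=2$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-K\delta$ every prior $P$ in the grid satisfies
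$$\mathbb E_{\mathbf W\sim P}\,e^{m\Delta(\mathbf W)^2}\le2/\delta. \tag{2}$$
Fix such an $S$ for which the hypotheses hold.

**Conditioning the prior.** Call $i$ *covered* if $\beta(\mathbf A_i)\le e^{1/(d-1)}\tilde\beta_i$. For a covered $i$, set
$$P=P_{\lambda^*,\tilde\beta_i},\qquad G=\mathbf A_i+C_{\tilde\beta_i},\qquad Q_i=P(\,\cdot\mid G).$$
Averaging Theorem 1(b) over the $k_1$ centres gives $P(G)\ge\frac12e^{-D_i}$. By Jensen's inequality and (2),
$$e^{m(\mathbb E_{Q_i}\Delta)^2}\le\mathbb E_{Q_i}e^{m\Delta^2}\le\frac{\mathbb E_Pe^{m\Delta^2}}{P(G)}\le\frac4\delta\,e^{D_i}.$$

Since $\mathbf A_i$ is balanced, Theorem 1(a) applies to it. With niceness, it shows that every net in $G$ is at distance less than $\gamma/8+\gamma/8$ from $f_{\mathbf A}$ at each point of $S$. Their margins on $S$ thus differ by less than $\gamma/2$, so $\hat L_0(f_{\mathbf W})\le\hat L_{\gamma/2}(f_{\mathbf A})$ for all $\mathbf W\in G$. Therefore
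$$\mathbb E_{Q_i}[L_0(f_{\mathbf W})]\le\hat L_{\gamma/2}(f_{\mathbf A})+\sqrt{\frac{D_i+\log(4/\delta)}{m}}. \tag{3}$$

**Choosing the index.** Let $\tilde\mu_{\mathbf A}=Q_i$ for the covered $i$ with the least $D_i$. If no index is covered, take the point mass at $\mathbf A$. Since $4\le3m$, inequality (3) gives (1) for all covered $i$. For an uncovered $i$ with $d_{i,*}\ge d_{\min}$, condition (G) gives $D_i\ge d_{i,*}/2\tilde\sigma_i^2\ge m-1$. The right side of (1) is then at least $1$, so (1) holds trivially. $\blacksquare$

## Some remarks on Theorem (2)

1. **Without the corrections.** Under the printed hypothesis of $(\varepsilon,\gamma)$-niceness, the same proof gives closeness $9\gamma/8$ on $S$, and hence (1) with $\hat L_{9\gamma/4}$ in place of $\hat L_{\gamma/2}$. For unbalanced nets, the theorem and proof hold with $\|\mathbf A_i\|_{\rm op}$ in place of $\beta(\mathbf A_i)$.

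2. **Wide inputs.** The condition $n\le h$ can be dropped when $m\le5^h$, as on CIFAR-10 at widths 100 and 400. In the definition of $C_b$, require of the first layer only that $\|U_1\mathbf x\|\le\tau_bB$ for $\mathbf x\in S$. This set is still symmetric, and its dependence on $S$ does not affect (2). Theorem 1(a) holds on $S$ if the first layer is changed last. In Theorem 1(b), use for that layer the at most $m5^h\le25^h$ forms $u^\top U_1\mathbf x/B$, whose variances are at most $\sigma_b^2$.

## Comparison with Neyshabur et al. 2017 and later arguments

MRRY obtain their bound from a noise-resilience theorem for Gaussian mixtures, within the PAC-Bayesian framework. The poster prints no proof. The result reappears as Theorem 6.3.1 of Mukherjee (2021), whose proof we have not consulted. The table compares our proof with the steps needed to reach (1) by the standard method of Neyshabur et al.

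| Standard method | This proof |
|---|---|
| PAC-Bayes theorem for general posteriors, by change of measure | $\mathbb E_P[g\mid G]\le\mathbb E_P[g]/P(G)$ for $g\ge0$ |
| Truncating a Gaussian posterior and bounding the resulting change in KL | Not needed |
| Bounding the KL divergence to a mixture, which has no closed form | $\cosh\ge1$, then averaging over the centres |
| Tropp's matrix Gaussian inequality | A union bound over scalar Gaussians |
| Inductive perturbation lemma, extended to mixture noise | Changing one layer at a time |

Later variants of the standard method keep the KL form of the PAC-Bayes theorem. Biggs and Guedj (2022) replace truncation by couplings, and Yi et al. (2026) replace matrix concentration by a tail bound for quadratic forms. Arora et al. (2018) avoid PAC-Bayes through low-rank compression. They recover the bound of Neyshabur et al. up to logarithmic factors, without the constants or the mixture term of (1).

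The individual tools used here are classical. Conditioning a prior on a set goes back to McAllester (1998), and Herbrich and Graepel (2000) used it for linear margin bounds. The moment bound (2) is the usual first step of PAC-Bayesian proofs. The $\cosh$ argument is the Gaussian shift inequality usually credited to Borell, which van der Vaart and van Zanten (2008) use to bound prior mass. The covering of the sphere is textbook material (Vershynin 2018, Chapter 4), and Theorem 1(a) is a form of Lemma 2 of Neyshabur et al. What this note adds is the observation that $\frac12e^{-D_i}$ bounds the prior mass of a ball on which every net is close to $f_{\mathbf A}$, which removes all the divergence calculations.

## Demonstration that the printed statement needs both corrections

Both examples use the fact that the statement does not restrict the training rule.

Take $d=k=k_1=2$, two hidden units, $n=h=m^3$, $B=\gamma=1$, $\delta=1/m$ and $d_{\min}=m^{-4}$, with $m$ large. The grid $\{1,e,\dots,e^{\lceil3\log m\rceil}\}$ satisfies (G), and $K\delta\to0$. For a fixed vector $\mathbf Z$ given below, let $\mathbf B_{\lambda,j}=j\mathbf Z$ and $\mathbf B=3\mathbf Z$.

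Let $\mathbf x$ be uniform on the standard basis of $\mathbb R^n$, and let $y$ be an independent fair label. Then every net has $L_0\ge\frac12$.

With probability at least $1-1/m$, the training inputs are distinct. (Otherwise let training return the initial weights, whose nets vanish on $S$.) For distinct inputs, the $2\times n$ matrix $M=\sum_{(\mathbf x,y)\in S}\mathbf e_y\mathbf x^\top$ satisfies $M\mathbf x=\mathbf e_y$ on $S$, and $1\le\|M\|_2\le\|M\|_F=\sqrt m$. In each example, $\mathbf A_2$ is $\mathbf A_1$ with its hidden units interchanged.

* **Balanced, but only $(\varepsilon,\gamma)$-nice.** Take $\mathbf A=(\frac34M,I)$, $\mathbf A_1=(-\mathbf e_1\mathbf e_1^\top,I)$ and $\mathbf Z=(1+m^{-2}/\sqrt3)\mathbf A_1$. The $\mathbf A_i$ are balanced and their nets vanish on $S$, so $S$ is $(1,\gamma)$-nice.
* **$(\varepsilon,\gamma/8)$-nice, but unbalanced.** With $s=m^{-5/2}$, take $\mathbf A=\mathbf A_1=(sM,s^{-1}I)$ and $\mathbf Z=(0,s^{-1}I)$. Then $S$ is $(\frac1{10},\gamma/8)$-nice.

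In both examples $\hat L_{\gamma/2}(f_{\mathbf A})=0$, $d_{1,*}=d_{\min}$ and $1\le\tilde\beta_1\le e\,m^{1/4}$. Hence
$$D_1\le\log2+m^{-4}\cdot m^3\log(4m^4)\,(16e^2\tilde\beta_1)^2=\log2+o(1).$$
The right side of (1) for $i=1$ tends to $0$, while the left side is at least $\frac12$ for every distribution. So for large $m$, inequality (1) fails with probability at least $1-1/m>K\delta$.

## References

Arora, S., R. Ge, B. Neyshabur and Y. Zhang (2018). "Stronger generalization bounds for deep nets via a compression approach". arXiv:1802.05296.

Biggs, F. and B. Guedj (2022). "On margins and derandomisation in PAC-Bayes". *AISTATS*. arXiv:2107.03955.

Herbrich, R. and T. Graepel (2000). "A PAC-Bayesian margin bound for linear classifiers: why SVMs work". *NIPS*.

McAllester, D. (1998). "Some PAC-Bayesian theorems". *COLT*.

Mukherjee, A. (2021). "A Study of the Mathematics of Deep Learning". PhD thesis, Johns Hopkins University. arXiv:2104.14033.

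Mukherjee, A., P. Rastogi, D. Roy and J. Yang. "Improving PAC-Bayes bounds for neural nets". Poster.

Neyshabur, B., S. Bhojanapalli and N. Srebro (2017). "A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks". arXiv:1707.09564.

van der Vaart, A. and H. van Zanten (2008). "Rates of contraction of posterior distributions based on Gaussian process priors". *Annals of Statistics* 36.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yi, X., G. Jin, X. Huang and S. Jin (2026). "Towards a unified PAC-Bayesian framework for norm-based generalization bounds". arXiv:2601.08100.
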